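\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Strong-consistency of ARH(1) predictors: a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the best one-step forecast $\rho(X_n)$ of an autoregressive Hilbertian process of order one can be learned with an error that tends to zero almost surely. The answer depends on one number $d(X_0)$, the $L^\infty$ distance from $X_0$ to the square-integrable random elements of its own reproducing kernel Hilbert space. Under a regularity condition, implied by either boundedness or bounded kurtosis, a single predictor has limiting error at most $4d(X_0)$ times the essential norm of $\rho$. Conversely, after an arbitrarily small Gaussian perturbation of any innovation law, no predictor improves on this order for all $\rho$. Consider any class of regular marginal laws that contains the Gaussian laws and is closed under linear maps and convolution. On such a class, strongly-consistent prediction is possible for all compact $\rho$ if and only if $d<\infty$, and for all $\rho$ if and only if $d=0$.
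\end{abstract}

\begin{keyword}
Essential norm \sep functional prediction \sep reproducing kernel Hilbert space \sep strong-consistency \sep universal predictors

\medskip
\noindent\textit{2020 Mathematics Subject Classification} Primary 62M20; 60G25. Secondary 60F15; 62R10
\end{keyword}
\end{frontmatter}

\section{Introduction.}

Functional Data Analysis treats each observation as a point of a function space. Its methods are described by Ramsay and Silverman \cite{RS}, and its operator-theoretic foundations by Hsing and Eubank \cite{HE}. Horv\'ath and Kokoszka \cite{HK} cover inference for curves recorded sequentially in time. The basic model for such data is the autoregressive Hilbertian process of order one (ARH(1) process) of Bosq \cite{Bosq}. Its main use is forecasting: the best forecast of $X_{n+1}$ is $\rho(X_n)$, where the autocorrelation operator $\rho$ is unknown.

Prediction is well understood in the weaker modes of convergence. Mas \cite{Mas} obtains asymptotic normality of the predictor. H\"ormann and Kidzi\'nski \cite{HKid} prove consistency in probability under fourth moments, with no compactness of $\rho$ and no condition on the eigenvalues of the autocovariance operator. Non-compact operators are also treated by Mollenhauer, M\"ucke and Sullivan \cite{MMS}. Recently, Mas and Roche \cite{MR} have derived minimax rates for the mean-square prediction error over classes of Hilbert--Schmidt operators.

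Almost sure results have been obtained through estimation of $\rho$. Bosq \cite{Bosq} proves strong-consistency of a componentwise estimator in the operator norm. Ruiz-Medina and \'Alvarez-Li\'ebana \cite{RA}, whose note is our starting point, consider the trace norm; see \cite{RAB} for Banach spaces, and Caponera and Panaretos \cite{CP} for rates under source conditions. In \cite{RA}, strong-consistency of the predictor is deduced from
\[
\|\widehat\rho_n(X_n)-\rho(X_n)\|\le\|\widehat\rho_n-\rho\|\ \operatorname{ess\,sup}\|X_0\|.
\]
This argument needs bounded observations and, for finite-rank estimators, a compact $\rho$. It does not tell whether these restrictions come from the method or from the problem. No predictor is strongly-consistent for all stationary ergodic sequences (see Gy\"orfi, Morvai and Yakowitz \cite{GMY}), but that fact says nothing about a stable linear model with independent innovations.

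This paper identifies the condition that replaces boundedness. For compact $\rho$, the observation must be the sum of a bounded part and a part that is square-integrable in the reproducing kernel Hilbert space (RKHS) of its covariance. For arbitrary $\rho$, it must be possible to make the bounded part arbitrarily small. Under a mild regularity assumption, one predictor is strongly-consistent whenever the relevant condition holds, and it needs no information on the eigenvalues or on $\rho$. For every innovation law that violates the condition, an arbitrarily small Gaussian perturbation makes every predictor fail. For example, with Student innovations having the Brownian covariance, prediction survives all such perturbations exactly when there are more than four degrees of freedom. We also show that no tail bound short of boundedness suffices, even for $\rho$ of rank one.

Several tools are borrowed. The functional $W_\delta$ below is the decentring term in the concentration function of van der Vaart and van Zanten \cite{VZ}. Correcting a pilot estimator with predictable weights is the online debiasing of Deshpande et al.\ \cite{DMST,DJM}, and our recursion for the weights is a relative of constant-step stochastic gradient descent \cite{BM}. Gaining confidence from a majority of blocks goes back to Nemirovsky and Yudin \cite{NY} (see also \cite{Minsker}). Lemma \ref{agg} adapts identification by enumeration \cite{Gold}, which Wu and Santhanam \cite{WS} use for prediction with observable losses.

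The paper is arranged as follows. Section \ref{sec2} defines the model and the index $d$. Section \ref{sec3} constructs the universal predictor. Section \ref{sec4} gives the lower bound and the characterization. All proofs are collected in Section \ref{sec5}.

\section{Preliminaries.}\label{sec2}

Throughout, $H$ is an infinite-dimensional real separable Hilbert space. We write $\|\cdot\|$ for its norm and for the operator norm, $\|\cdot\|_{\mathcal S}$ for the Hilbert--Schmidt norm, and $(f\otimes g)(h)=\ip{f}{h}g$. A \emph{law} always means a Borel probability measure on $H$ with zero mean and finite second moment. Gaussian laws may be degenerate.

An ARH(1) process is the stationary solution $X_n=\sum_{k\ge0}\rho^k\varepsilon_{n-k}$ of
\begin{equation}
X_n=\rho X_{n-1}+\varepsilon_n,\qquad n\in\mathbb Z.
\end{equation}
Here the $\varepsilon_n$ are independent with a common law, and $\rho$ is a bounded operator with $\|\rho^k\|<1$ for some $k$. Hence $\|\rho^k\|=O(q^k)$ for some $q\in(0,1)$. Put $\F_n=\sigma(\varepsilon_t,\ t\le n)$. The essential norm
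\[
\|\rho\|_e=\inf\{\|\rho-B\|:\ B\text{ has finite rank}\}
\]
vanishes exactly when $\rho$ is compact.

A \emph{predictor} $p$ is a sequence of $H$-valued Borel functions $p_n$ of $(X_0,\dots,X_n)$. Its limiting error is
\[
\Err(p)=\limsup_{n\to\infty}\|p_n-\rho X_n\|,
\]
and $p$ is \emph{strongly-consistent} if $\Err(p)=0$ almost surely (a.s.).

Let $Z$ have law $\mu$ and covariance operator $C$. For $\delta>0$ and $x\in H$, define
\begin{equation}\label{defd}
\begin{split}
W^Z_\delta(x)&=\inf\{\|h\|^2:\ \|x-C^{1/2}h\|\le\delta\},\\
d(Z)=d(\mu)&=\inf\{\delta>0:\ \E\,W^Z_\delta(Z)<\infty\},
\end{split}
\end{equation}
with $\inf\emptyset=\infty$. The RKHS of $Z$ is $C^{1/2}H$. Thus $d(Z)$ is the infimum of those $\delta$ for which $Z=Y+U$, where $\|U\|\le\delta$ a.s.\ and the RKHS norm of $Y$ is square-integrable.

The first infimum in (\ref{defd}) is attained when finite. The set $\{C^{1/2}h+u:\|h\|^2\le w,\ \|u\|\le\delta\}$ is closed and convex, so the separation theorem gives
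\begin{equation}\label{dual}
W^Z_\delta(x)\le w\iff \ip{x}{v}\le\sqrt w\,\|C^{1/2}v\|+\delta\|v\|\quad\text{for all }v\in H.
\end{equation}
In particular, $W^Z_\delta$ is lower semicontinuous.

The positive results use the following condition. A law that satisfies it is called \emph{regular}.

\medskip
\noindent\textbf{Assumption R.} There are $L<\infty$ and $\kappa\in(0,1]$ such that
\[
\E\big[\ip{v}{Z}^2\,\mathbf 1_{\|Z\|\le L}\big]\ge\kappa\,\E\ip{v}{Z}^2\quad\text{for all }v\in H.
\]

Bounded laws are regular. By the Cauchy--Schwarz inequality, so are laws with \emph{bounded kurtosis}, that is, with $\E\ip{v}{Z}^4\le K_4(\E\ip{v}{Z}^2)^2$ for some $K_4$ and all $v$. These include the Gaussian laws.

\begin{lemma}\label{basic}
\textbf{(i)} Let $Z,Z'$ be independent and let $\Psi$ be a bounded operator. Then $d(Z)\le\operatorname{ess\,sup}\|Z\|$, $d(\Psi Z)\le\|\Psi\|d(Z)$ and $d(Z+Z')\le d(Z)+d(Z')$. If $Z$ and $Z'$ are regular, so are $\Psi Z$ and $Z+Z'$.

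\noindent\textbf{(ii)} If $\varepsilon_0$ is regular, so is $X_0$. If $\E[W^{\varepsilon_0}_\delta(\varepsilon_0)\ln(2+\|\varepsilon_0\|)]<\infty$, then $d(X_0)\le\delta\sum_{k\ge0}\|\rho^k\|$.

\noindent\textbf{(iii)} Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the covariance of $Z$. Then $d(Z)=0$ if $Z$ is Gaussian, or if $Z$ has bounded kurtosis and $\sum_jj\lambda_j<\infty$.
\end{lemma}

\section{Strong-consistency of a universal predictor}\label{sec3}

This section constructs the predictor of the following theorem.

\begin{theorem}\label{upper}
There is a predictor $p^\star$ such that, for every ARH(1) process with $X_0$ regular and $d(X_0)<\infty$,
\begin{equation}\label{main}
\Err(p^\star)\le4\,d(X_0)\,\|\rho\|_e\quad a.s.
\end{equation}
In particular, for regular $X_0$, the predictor $p^\star$ is strongly-consistent if $d(X_0)=0$, and also if $d(X_0)<\infty$ and $\rho$ is compact.
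\end{theorem}

The construction rests on the identity
\[
\sum_tw_tX_{t+1}-\rho X_n=\rho\Big(\sum_tw_tX_t-X_n\Big)+\sum_tw_t\varepsilon_{t+1}.
\]
It suggests approximating $X_n$ by a combination of earlier observations with small weights. Accuracy $\delta$ costs about $W^{X_0}_\delta(X_n)/n$ in $\sum_t w_t^2$, and this tends to zero a.s.\ when $\delta>d(X_0)$. The difficulty is to find such weights without knowing the covariance, and without letting $w_t$ depend appreciably on $\varepsilon_{t+1}$. No logarithmic factor can be lost.

We first define predictors $p^{B,\delta,\theta}$, indexed by a finite-rank operator $B$, a number $\delta>0$ and an integer $\theta\ge1$. For $n\ge8$, let $N=2^i$ satisfy $4N\le n<8N$, and put
\[
b=\lfloor N^{1/4}\rfloor,\qquad\alpha=\theta/b,\qquad z(x)=x/(1+\|x\|^2).
\]

\emph{Pilot estimator.} Set
\begin{gather*}
\widehat C=\frac1N\sum_{t=0}^{N-1}z(X_t)\otimes X_t,\qquad
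\widehat D=\frac1N\sum_{t=0}^{N-1}z(X_t)\otimes X_{t+1},\\
V=(\widehat C+\alpha I)^{-1},\qquad\widehat\rho=(\widehat D+\alpha B)V.
\end{gather*}

\emph{Batches and groups.} For $1\le j\le J=\lfloor N/(2b)\rfloor$, let $s_j=N+2b(j-1)$, and call $I_j=\{s_j+b,\dots,s_j+2b-1\}$ a batch. For each \emph{level} $m=1,\dots,\min(i^2,J)$, put $T=\lfloor J/m\rfloor$, and split the first $mT$ batches into $m$ groups of $T$ consecutive batches.

\emph{Weights.} Within a group, relabel the batches as $I_1,\dots,I_T$, and the $s_j$ accordingly. For a target $x\in H$, put $R_0=0$ and
\begin{equation}\label{rec}
w_t=\frac{\ip{VR_{j-1}}{z(X_t)}}{b}\quad(t\in I_j),\qquad
R_j=R_{j-1}+\frac xT-\sum_{t\in I_j}w_tX_t.
\end{equation}
Thus $R_T=x-\sum_tw_tX_t$. With $x=X_n$, the \emph{forecast} of the group is $\widehat\rho R_T+\sum_tw_tX_{t+1}$. The group is \emph{accepted} if
\begin{equation}\label{acc}
\|\alpha VR_T\|\le\delta\qquad\text{and}\qquad\sum_tw_t^2\le\theta^{-1/2}.
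\end{equation}

\emph{Output.} Take the largest level $m$ at which more than $3m/4$ groups are accepted. Let $p_n^{B,\delta,\theta}$ be the centre of a smallest closed ball containing more than $m/2$ of the $m$ forecasts of that level. Ties are broken by a fixed ordering of the subsets of groups. If there is no such level, or if $n<8$, put $p_n^{B,\delta,\theta}=0$.

\begin{lemma}\label{expert}
If $X_0$ is regular and $d(X_0)<\delta$, then, for every $B$ and all sufficiently large $\theta$,
\[
\Err(p^{B,\delta,\theta})\le2\delta\|\rho-B\|+2\theta^{-1/8}\quad a.s.
\]
\end{lemma}

Suitable values of $B$, $\delta$ and $\theta$ are unknown. However, each past value $\rho X_m$ can be recovered accurately after a long enough delay. This allows the parameters to be selected.

\begin{lemma}\label{agg}
For every sequence of predictors $p^1,p^2,\dots$ there is a predictor $p$ such that $\Err(p)\le2\inf_j\Err(p^j)$ a.s., for every ARH(1) process.
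\end{lemma}

\begin{corollary}\label{cor1}
The predictor $p^\star$ is strongly-consistent in each of the following cases.

\noindent\textbf{(i)} $\rho$ is compact, and $X_0$ is bounded, or is the sum of a bounded element and an independent Gaussian element.

\noindent\textbf{(ii)} $\rho$ is arbitrary, and $X_0$ satisfies either hypothesis of Lemma \ref{basic}\textbf{(iii)}.
\end{corollary}

Case \textbf{(i)} covers all the processes in Corollary 1 of \cite{RA}, with no condition on the eigenvalues and no trace condition on $\rho$.

\section{A necessary and sufficient condition}\label{sec4}

The lower bound holds for every law, regular or not.

\begin{theorem}\label{lower}
Let $\mu$ be a law, $0<r<1$ and $\eta>0$. There is a Gaussian law $\gamma$ with $\int\|x\|^2\gamma(dx)\le\eta$ and with the following property. For every predictor $p$ there is an operator $\rho$, with $\rho^2=0$ and $\|\rho\|\le r$, such that the ARH(1) process with innovation law $\mu*\gamma$ satisfies
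\[
\Err(p)\ge r\,d(\mu)\quad a.s.
\]
If $d(\mu)=\infty$, then $\rho$ can be taken compact.
\end{theorem}

Here the predictor may depend on $\mu$ and $\gamma$. By Lemma \ref{basic}, the process in Theorem \ref{lower} has $d(X_0)\le(1+r)d(\mu)$. So (\ref{main}) is optimal, in the worst case over $\rho$, up to a factor of at most 8.

Call a class $\mathcal M$ of laws \emph{linear} if it contains the Gaussian laws and is closed under convolution and under images by bounded operators. For example, the laws with bounded kurtosis form a linear class.

\begin{theorem}\label{char}
Let $\mathcal M$ be a linear class of regular laws, and consider the ARH(1) processes for which the law of $X_0$ belongs to $\mathcal M$.

\noindent\textbf{(i)} Some predictor is strongly-consistent for all these processes if and only if $d(\mu)=0$ for every $\mu\in\mathcal M$.

\noindent\textbf{(ii)} Some predictor is strongly-consistent for all those with compact $\rho$ if and only if $d(\mu)<\infty$ for every $\mu\in\mathcal M$.

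\noindent In both cases, $p^\star$ succeeds whenever some predictor does. The regular laws with $d=0$, and those with $d<\infty$, form linear classes. They are therefore the largest classes for which \textbf{(i)} and \textbf{(ii)}, respectively, hold with a positive answer.
\end{theorem}

The criterion gives explicit thresholds.

\begin{corollary}\label{student}
Let $G$ be Gaussian with covariance eigenvalues $\lambda_j\asymp j^{-a}$, $a>1$. Let $Z=\zeta G$, where $\zeta=(\nu/\chi^2_\nu)^{1/2}$ is independent of $G$ and $\nu>2$. Consider the ARH(1) processes whose innovation is distributed as $Z$ plus an arbitrary independent Gaussian element.

\noindent\textbf{(i)} If $\nu>2a/(a-1)$, then $p^\star$ is strongly-consistent for all of them.

\noindent\textbf{(ii)} If $\nu\le2a/(a-1)$, then every predictor has $\Err(p)=\infty$ a.s.\ for one of them with compact $\rho$.
\end{corollary}

Brownian motion has $a=2$, which gives the threshold $\nu=4$. For $a<2$, part \textbf{(ii)} includes laws with bounded kurtosis. The condition $\sum_jj\lambda_j<\infty$ used in Corollary \ref{cor1} therefore has the right exponent.

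The index $d$ depends on the directions taken by large observations, and not only on their size. The last result shows that this is unavoidable, even for the trace operators considered in \cite{RA}.

\begin{proposition}\label{tails}
Let $F:(0,\infty)\to(0,1]$ be nonincreasing. There is an innovation law such that, for every predictor $p$, some $\rho$ of rank one with $\|\rho\|<1$ gives
\[
P(\|X_0\|>t)\le F(t)\ \text{ for all }t>0,\qquad\Err(p)=\infty\ \text{ a.s.}
\]
\end{proposition}

These results have three limits. We do not know whether Assumption R can be removed from Theorem \ref{upper}. Theorem \ref{lower} concerns $\mu*\gamma$, and makes no claim about the unperturbed law $\mu$. Finally, when $\rho$ is restricted to trace operators, we prove that $d<\infty$ is sufficient, but not that it is necessary.

\section{Proofs of the results}\label{sec5}

\subsection*{Proof of Lemma \ref{basic}}

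\textbf{(i)--(ii)} Consider $Y=\sum_k\Psi_kZ_k$, where the $Z_k$ are independent with covariances $C_k$, and the sum converges a.s.\ and in $L^2$. The covariance $C$ of $Y$ satisfies $\|C^{1/2}v\|^2=\sum_k\|C_k^{1/2}\Psi_k^*v\|^2$. Apply (\ref{dual}) to each $\ip{Z_k}{\Psi_k^*v}$, sum over $k$, and use the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{sub}
W^Y_\delta(Y)\le\sum_kW^{Z_k}_{\delta_k}(Z_k)\qquad\text{whenever }\sum_k\delta_k\|\Psi_k\|\le\delta.
\end{equation}
Together with $W_\delta(x)=0$ for $\|x\|\le\delta$, this proves the inequalities in \textbf{(i)}.

For the inequality in \textbf{(ii)}, take $\Psi_k=\rho^k$, $Z_k=\varepsilon_{-k}$ and $\delta_k=\delta+\eta s^k$, with $1<s<1/q$ and $\eta>0$. Then $W_{\delta_k}(x)\le W_\delta(x)\mathbf 1_{\|x\|>\eta s^k}$. By the logarithmic moment condition, the right-hand side of (\ref{sub}) is integrable. Thus $d(X_0)\le\sum_k(\delta+\eta s^k)\|\rho^k\|$, and we let $\eta\to0$.

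For regularity, suppose that the $Z_k$ satisfy Assumption R with common constants $L,\kappa$. Choose $L_k\ge L$ such that $\sum_kL_k\|\Psi_k\|<\infty$ and the events $E_k=\{\|Z_k\|\le L_k\}$ satisfy $\sum_kP(E_k^c)\le\kappa/4$. In \textbf{(ii)}, a large multiple of $k+1$ will do. For $a_k=\ip{v}{\Psi_kZ_k}$, which has mean zero,
\[
\operatorname{Var}(a_k\mid E_k)\ge\E[a_k^2\mathbf 1_{E_k}]-\frac{(\E[a_k\mathbf 1_{E_k^c}])^2}{P(E_k)^2}
\ge\Big(\kappa-\frac{16}9\cdot\frac\kappa4\Big)\E a_k^2\ge\frac\kappa2\,\E a_k^2.
\]
The event $E_\infty=\bigcap_kE_k$ has probability at least $3/4$, and $\|Y\|$ is bounded on it. Given $E_\infty$, the $a_k$ remain independent. Hence $\E[\ip vY^2\mathbf 1_{E_\infty}]\ge(3\kappa/8)\E\ip vY^2$.

\textbf{(iii)} Write $Z=\sum_j\sqrt{\lambda_j}\,\xi_j\phi_j$ in the eigenvectors with $\lambda_j>0$, and put $Q_j=\sum_{l\ge j}\lambda_l\xi_l^2$. Keeping only the terms with $Q_j>\delta^2$ leaves a remainder of norm at most $\delta$. Therefore
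\begin{equation}\label{tail}
W^Z_\delta(Z)\le\sum_j\xi_j^2\,\mathbf 1_{Q_j>\delta^2}.
\end{equation}
With bounded kurtosis, the mean of this sum is at most $\delta^{-2}\sum_j\E[\xi_j^2Q_j]\le K_4\delta^{-2}\sum_ll\lambda_l$.

For Gaussian $Z$, let $k(\delta)$ be the least $k\ge0$ with $\sum_{l>k}\lambda_l\le\delta^2/4$. For $j>k(\delta)$,
\[
\E e^{Q_j/(4\lambda_j)}=\prod_{l\ge j}\Big(1-\frac{\lambda_l}{2\lambda_j}\Big)^{-1/2}\le e^{\delta^2/(8\lambda_j)},
\]
so $P(Q_j>\delta^2)\le e^{-\delta^2/(8\lambda_j)}$. The $j$th term of (\ref{tail}) then has $L^2$ norm at most $105^{1/4}e^{-\delta^2/(32\lambda_j)}\le105^{1/4}\cdot32\lambda_j/\delta^2$. Summing over $j$,
\begin{equation}\label{gauss}
\big(\E\,W_\delta^Z(Z)^2\big)^{1/2}\le2k(\delta)+26.
\end{equation}

\subsection*{Proof of Lemma \ref{expert}}

Fix $\delta_0\in(d(X_0),\delta)$. Put $\tau=(\delta-\delta_0)/3$ and $W=W_{\delta_0}^{X_0}$, so that $\E W(X_0)<\infty$. Let $C$ be the covariance of $X_0$, and let $\varsigma^2=\E\|X_0\|^2$. Let $X^*$ be a copy of $X_0$ independent of the whole process.

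The map $z$ is 1-Lipschitz, with $\|z(x)\|\le1/2$ and $\|x\|\|z(x)\|\le1$. Put $\Phi(x)=z(x)\otimes x$. Then $\Phi(x)=u\otimes u$ with $u=x/\sqrt{1+\|x\|^2}$, so $\Phi$ is bounded by 1 and 2-Lipschitz for $\|\cdot\|_{\mathcal S}$. Let $\widetilde C=\E\Phi(X_0)$. Assumption R gives
\begin{equation}\label{K0}
C\le K_0\widetilde C,\qquad K_0=(1+L^2)/\kappa.
\end{equation}
Below, ``$N$ large'' may depend on $\theta$, $\delta$ and the process, but not on the level or the target.

\medskip
\emph{Step 1: the pilot estimator.} For $h\ge1$, the element
\begin{equation}\label{couple}
X_h^*=X_h-\rho^h(X_0-X^*)
\end{equation}
has the law of $X_0$ and is independent of $X_0$. Replacing $X_h$ by $X_h^*$ shows that
\[
|\E\ip{\Phi(X_0)-\widetilde C}{\Phi(X_h)-\widetilde C}_{\mathcal S}|\le4\|\rho^h\|\,\E\|X_0-X^*\|.
\]
Hence $\E\|\widehat C-\widetilde C\|_{\mathcal S}^2=O(1/N)$. The operator
\[
\widehat U=\widehat D-\rho\widehat C=\frac1N\sum_{t=0}^{N-1}z(X_t)\otimes\varepsilon_{t+1}
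\]
is an average of martingale differences, so $\E\|\widehat U\|_{\mathcal S}^2=O(1/N)$ as well. By the Borel--Cantelli lemma, a.s.\ for all large $N=2^i$,
\begin{equation}\label{ev}
\|\widehat C-\widetilde C\|+\|\widehat U\|\le N^{-1/3}=o(\alpha),\qquad
\max_{0\le t\le2N}(\|X_t\|+\|\varepsilon_t\|)\le N.
\end{equation}
We have $\widehat\rho-\rho=(B-\rho+\widehat U/\alpha)\alpha V$. So, in any group,
\begin{equation}\label{err}
\widehat\rho R_T+\sum_tw_tX_{t+1}-\rho x=(B-\rho+\widehat U/\alpha)\,\alpha VR_T+\sum_tw_t\varepsilon_{t+1}.
\end{equation}
In Steps 2--4 we condition on $\F_N$ and work on the event $\Omega_N=\{\|\widehat C-\widetilde C\|\le\alpha\}$. There $V$ is fixed, and
\[
0\le A:=V^{1/2}\widetilde CV^{1/2}\le I.
\]

\medskip
\emph{Step 2: one batch.} Put $A_j=b^{-1}\sum_{t\in I_j}V^{1/2}\Phi(X_t)V^{1/2}$. We claim that there is $K>0$, depending only on the process, such that for $N$ large, on $\{\|X_{s_j}\|\le N\}$,
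\begin{equation}\label{batch}
\begin{split}
\|\E[A_j\mid\F_{s_j}]-A\|&\le N^{-2},\\
\E\big[\|(A_j-A)y\|^2\mid\F_{s_j}\big]&\le\frac K\theta\ip{Ay}{y}+N^{-2}\|y\|^2,\qquad y\in H.
\end{split}
\end{equation}

First consider a stationary stretch of length $b$, treating $V$ as deterministic. Set
\[
v=V^{1/2}y,\quad\sigma^2=\ip{Cv}{v},\quad F_t=\ip{v}{X_t}z(X_t),\quad \overline F=F_0-\E F_0.
\]
Then $\E F_0=\widetilde Cv$ and $\E\|F_0\|^2\le\sigma^2/4$. With $c_h=\E\ip{V\overline F}{F_h}$,
\begin{equation}\label{var}
\E\Big\|V^{1/2}\frac1b\sum_{t=1}^b(F_t-\E F_t)\Big\|^2\le\frac2b\sum_{h=0}^{b-1}|c_h|,
\end{equation}
and $c_0\le\sigma^2/(4\alpha)$. For $h\ge1$, use (\ref{couple}) to write
\[
F_h=\ip v{X_h}\big(z(X_h)-z(X_h^*)\big)+\ip v{\rho^hX_0}z(X_h^*)+\ip v{X_h-\rho^hX_0}z(X_h^*).
\]
The third term is independent of $X_0$, and contributes nothing to $c_h$.

Since $\|F_0\|\|X_0\|\le|\ip v{X_0}|$, the variable $\|\overline F\|(\|X_0\|+\|X^*\|)$ has $L^2$ norm at most $(1+\varsigma)\sigma$. The first term therefore contributes at most $\alpha^{-1}(1+\varsigma)\|\rho^h\|\sigma^2$ in absolute value.

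The second term contributes $\E[\ip v{\rho^hX_0}\ip{\overline F}{V\bar z}]$, where $\bar z=\E z(X_0)$. We have $\ip{\bar z}{f}^2\le\ip{\widetilde Cf}{f}$ for all $f$. Since $A\le I$, it follows that $\|V^{1/2}\bar z\|\le1$, and so $\|V\bar z\|\le\alpha^{-1/2}$. Also, $\ip v{\rho^hX_0}$ is an independent summand of $\ip v{X_h}$, so its $L^2$ norm is at most $\min(\sigma,\varsigma\|\rho^h\|\|v\|)$.

Split the sum of these second contributions at $h=b^{1/4}$, and use $b\alpha=\theta$ and $\sigma\le\varsigma\|v\|$. Then (\ref{var}) is at most
\[
\Big(\frac{2(1+\varsigma)}\theta\sum_{h\ge0}\|\rho^h\|+b^{-1/4}\Big)\sigma^2+\varsigma^2\|v\|^2\sum_{h>b^{1/4}}\|\rho^h\|.
\]
Here $\sigma^2\le K_0\ip{Ay}y$ by (\ref{K0}), $\|v\|^2\le b\|y\|^2$, and $b^{-1/4}\le1/\theta$ for $N$ large. The last sum decays faster than any power of $N$.

Now replace $X_t$, for $t\in I_j$, by $X_t-\rho^{t-s_j}(X_{s_j}-X^*)$. This is a stationary stretch independent of $\F_{s_j}$, so the preceding bound applies to it. The replacement changes $A_j$ by at most $2b\max_{k\ge b}\|\rho^k\|(N+\|X^*\|)$ in norm. The $L^2$ norm of this quantity also decays faster than any power of $N$. This proves (\ref{batch}).

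\medskip
\emph{Step 3: one group.} Fix a deterministic target $x$, and condition on $\F_{s_1}$, where $s_1$ refers to the first batch of the group. Put $S=(\alpha V)^{1/2}$, so that $\|S\|\le1$, and put $y_j=SR_j$. From (\ref{rec}) and $\ip f{z(X_t)}^2\le\ip{\Phi(X_t)f}f$,
\begin{equation}\label{white}
\begin{gathered}
y_j=(I-A_j)y_{j-1}+Sx/T,\qquad y_0=0,\\
\|\alpha VR_T\|\le\|y_T\|,\qquad\sum_tw_t^2\le\frac1\theta\sum_{j=1}^T\ip{A_jy_{j-1}}{y_{j-1}}.
\end{gathered}
\end{equation}
In the recursion for $y_j$, replace $A_j$ by $A$ whenever $\|X_{s_j}\|>N$. Then (\ref{batch}) holds without restriction, and nothing is changed when (\ref{ev}) holds.

Assume that
\begin{equation}\label{cheap}
K_0\alpha W(x)\le\tau^2T.
\end{equation}
Write $x=C^{1/2}h+u$, with $\|h\|^2=W(x)$ and $\|u\|\le\delta_0$. By (\ref{K0}), $\ip{SC^{1/2}h}{f}^2\le K_0\alpha W(x)\ip{Af}f$ for all $f$. The Riesz representation theorem then gives $SC^{1/2}h=A^{1/2}g$ with $\|g\|^2\le\tau^2T$.

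Let $\bar y_j=f_j(A)Sx$, where $f_j(a)=T^{-1}\sum_{k=0}^{j-1}(1-a)^k$. This solves the recursion with every $A_j$ replaced by $A$. For $j\le T$ and $a\in[0,1]$ we have $0\le f_j(a)\le\min(1,1/(aT))$. Since $Sx=A^{1/2}g+Su$,
\begin{equation}\label{mean}
\|\bar y_j\|\le\delta_0+\tau,\qquad\ip{A\bar y_j}{\bar y_j}\le(\delta_0+\tau)^2/T\le\delta^2/T.
\end{equation}
The difference $\Delta_j=y_j-\bar y_j$ satisfies
\[
\Delta_j=(I-A)\Delta_{j-1}-(A_j-A)y_{j-1}.
\]
Take $\theta\ge4K$. Expand the square, and use $(I-A)^2\le I-A$, (\ref{batch}) and (\ref{mean}). This yields
\[
\E\|\Delta_j\|^2\le\E\|\Delta_{j-1}\|^2-\tfrac12\E\ip{A\Delta_{j-1}}{\Delta_{j-1}}
+\frac{2K\delta^2}{\theta T}+\frac6{N^2}\big(\delta^2+\E\|\Delta_{j-1}\|^2\big).
\]
Let $M=\max_{j\le T}\E\|\Delta_j\|^2$, which is finite. Since $T\le N$, summation gives, for $k\le T$,
\[
\E\|\Delta_k\|^2+\tfrac12\sum_{j<k}\E\ip{A\Delta_j}{\Delta_j}\le\frac{2K\delta^2}\theta+\frac6N(\delta^2+M).
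\]
Maximizing over $k$ bounds $M$, and shows that the right-hand side is at most $3K\delta^2/\theta$ for $N$ large. Using (\ref{batch}) and (\ref{mean}) once more,
\begin{equation}\label{mom}
\E\|\Delta_T\|^2\le\frac{3K\delta^2}\theta,\qquad\sum_{j=1}^T\E\ip{A_jy_{j-1}}{y_{j-1}}\le6\delta^2.
\end{equation}

Call the group \emph{good for $x$} if
\[
\|y_T\|\le\delta-\tau\qquad\text{and}\qquad\frac1\theta\sum_j\ip{A_jy_{j-1}}{y_{j-1}}\le\tfrac12\theta^{-1/2}.
\]
Under (\ref{cheap}), Markov's inequality with (\ref{mean}) and (\ref{mom}) shows that this fails with conditional probability at most $3K\delta^2/(\theta\tau^2)+12\delta^2\theta^{-1/2}$.

Call the group \emph{misleading for $x$} if its unmodified weights satisfy
\[
\sum_tw_t^2\le2\theta^{-1/2}\qquad\text{and}\qquad\Big\|\sum_tw_t\varepsilon_{t+1}\Big\|>\theta^{-1/8}.
\]
Each $w_t$ is $\F_t$-measurable. Apply Chebyshev's inequality to the martingale with weights $w_t\mathbf 1\{\sum_{s\le t}w_s^2\le2\theta^{-1/2}\}$. It shows that the group is misleading with conditional probability at most $2\theta^{-1/4}\E\|\varepsilon_0\|^2$. This bound does not require (\ref{cheap}).

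From now on, $\theta$ is so large that both bounds are at most $1/100$.

\medskip
\emph{Step 4: all levels.} Suppose that each of $m$ successive events has conditional probability at most $1/100$, given the earlier ones. By a union bound over subsets, at least $m/4$ of them occur with probability at most $2^m100^{-m/4}\le(2/3)^m$. This applies to the groups of one level, because the outcome of a group is measurable with respect to the $\sigma$-field on which the next group is conditioned.

For $N$ large and $m\le i^2$ we have $T\ge N/(4bm)$. So (\ref{cheap}) holds at every level up to
\[
m_0(x)=\min\Big(i^2,\Big\lfloor\frac{cN}{1+W(x)}\Big\rfloor\Big),\qquad c=\frac{\tau^2}{4K_0\theta}.
\]
Let $\mathcal E_N(x)$ be the event that $\Omega_N$ holds and that one of the following occurs:
\begin{itemize}
\item $m_0(x)=0$;
\item at level $m_0(x)$, at least a quarter of the groups are not good for $x$;
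\item at some level $m\ge m_0(x)$, at least a quarter of the groups are misleading for $x$.
\end{itemize}
This event belongs to $\F_{2N}$, and $P(\mathcal E_N(x))\le4(2/3)^{m_0(x)}$.

\medskip
\emph{Step 5: the target $X_n$.} Put $x_n^*=X_n-\rho^{n-2N}(X_{2N}-X^*)$. It has the law of $X_0$ and is independent of $\F_{2N}$. Each $N$ serves $4N$ values of $n$. Hence, omitting finitely many terms,
\[
\sum_nP(\mathcal E_N(x_n^*))\le24\sum_i2^i\Big((2/3)^{i^2}+\E\,(2/3)^{c2^i/(1+W(X_0))}\Big).
\]
For every $w>0$,
\[
\sum_{i\ge1}2^i(2/3)^{2^i/w}\le2\sum_{k\ge1}(2/3)^{k/w}\le\frac{2w}{\ln(3/2)}.
\]
Since $\E W(X_0)<\infty$, the series of probabilities converges. Thus, a.s., $\mathcal E_N(x_n^*)$ occurs for only finitely many $n$.

When (\ref{ev}) holds, $\|x_n^*-X_n\|=O(Nq^{2N})$. The vector $R_T$ and the weights are linear in the target. There are at most $N^{3/4}$ steps in (\ref{rec}), and each multiplies $R_{j-1}$ by an operator of norm at most $1+b$. These linear maps therefore have norm $\exp(O(N^{3/4}\ln N))$. Consequently, replacing $x_n^*$ by $X_n$ changes $\alpha VR_T$, $(\sum_tw_t^2)^{1/2}$ and $\sum_tw_t\varepsilon_{t+1}$ by $o(1)$, uniformly over levels and groups.

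It follows that, a.s.\ for large $n$, every group that is good for $x_n^*$ is accepted. So the selected level $m$ is at least $m_0(x_n^*)$. At that level, more than $m/2$ groups are both accepted and not misleading for $x_n^*$. For each of them, the weights for $x_n^*$ satisfy $\sum_tw_t^2\le2\theta^{-1/2}$, so the noise term has norm at most $\theta^{-1/8}+o(1)$. By (\ref{acc}), (\ref{ev}) and (\ref{err}), their forecasts lie within
\[
a_n=\delta\|\rho-B\|+\theta^{-1/8}+o(1)
\]
of $\rho X_n$. The selected ball therefore has radius at most $a_n$. It contains one of these forecasts, because two majorities intersect. Its centre is within $2a_n$ of $\rho X_n$.

\subsection*{Proof of Lemma \ref{agg}}

We first recover $\rho X_m$ with a delay. Put $\alpha_k=k^{-1/3}$,
\[
\mathcal C_k=\frac1k\sum_{t=0}^{k-1}X_t\otimes X_t,\qquad
\mathcal D_k=\frac1k\sum_{t=0}^{k-1}X_t\otimes X_{t+1},
\]
and $\widetilde\rho_k=\mathcal D_k(\mathcal C_k+\alpha_kI)^{-1}$. The operators $X_t\otimes\varepsilon_{t+1}$ are stationary square-integrable martingale differences for $\|\cdot\|_{\mathcal S}$. Hence $\sum_{t\ge1}t^{-2/3}X_t\otimes\varepsilon_{t+1}$ converges a.s. By Kronecker's lemma, $\|\mathcal D_k-\rho\mathcal C_k\|=o(\alpha_k)$ a.s. Consequently, uniformly in $x$,
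\[
\|\widetilde\rho_kx-\rho x\|\le(\|\rho\|+o(1))\,e_k(x),\qquad e_k(x)=\|\alpha_k(\mathcal C_k+\alpha_kI)^{-1}x\|.
\]
The quantity $e_k(x)$ is observable.

By the ergodic theorem, $\mathcal C_k$ converges a.s.\ in norm to the covariance $C$ of $X_0$. Since $\|a(\mathcal C_k+aI)^{-1}x\|$ increases with $a$,
\[
\limsup_ke_k(x)\le\|a(C+aI)^{-1}x\|\qquad\text{for every }a>0.
\]
As $a\to0$, this bound tends to zero for $x\perp\ker C$, and a.s.\ every $X_m$ is such a vector. Hence, for $m\ge1$,
\[
k_m=\min\{k>m:\ e_k(X_m)\le1/m\}
\]
is a.s.\ finite. The vector $Y_m=\widetilde\rho_{k_m}X_m$ is known from time $k_m$ on, and $Y_m-\rho X_m\to0$ a.s.

A \emph{claim} is a triple $(j,a,m')$, with $j,m'\ge1$ integers and $a>0$ rational. It is \emph{true} if $\|p^j_m-Y_m\|\le a$ for all $m\ge m'$. It is \emph{standing} at time $n$ if $m'\le n$ and this inequality holds for all $m\ge m'$ with $k_m\le n$. Its ball at time $n$ is the closed ball with centre $p_n^j$ and radius $a$.

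Enumerate the claims. At time $n$, take the largest $l\le n$ such that the balls of the standing claims among the first $l$ have a common point. An intersection of no balls is $H$. Let $p_n$ be the point of least norm in this intersection. It is a Borel function of $X_0,\dots,X_n$.

Suppose that $\Err(p^j)<a$, with $a$ rational. Then some claim $(j,a,m')$ is true; let $l_0$ be its position. Every false claim is eventually refuted. So, for large $n$, the standing claims among the first $l_0$ are exactly the true ones. Their balls all contain $Y_n$, and hence $l\ge l_0$. Thus $p_n$ and $Y_n$ both lie within $a$ of $p^j_n$, and $\Err(p)\le2a$.

\subsection*{Proof of Theorem \ref{upper} and Corollary \ref{cor1}}

Apply Lemma \ref{agg} to the predictors $p^{B,\delta,\theta}$, with $B$ in a countable norm-dense set of finite-rank operators, $\delta$ rational and $\theta\in\mathbb N$. By Lemma \ref{expert}, the infimum of their limiting errors is a.s.\ at most $2d(X_0)\|\rho\|_e$. This proves (\ref{main}). The corollary then follows from Lemma \ref{basic}.

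\subsection*{Proof of Theorem \ref{lower}}

We may assume that $d=d(\mu)>0$. Let $Z_t$, $t\in\mathbb Z$, be independent with law $\mu$ and covariance $C$. Let $(\psi_k)$ be an orthonormal basis of $H$ with $C\psi_k=\lambda_k\psi_k$; here the $\lambda_k$ need not be ordered or positive.

\medskip
\emph{Step 1: poorly explored directions keep occurring.} Fix positive integers $k_0,N_0$ and numbers $0<\delta<d$, $\vartheta>0$, $\beta>0$. We show that there are $k_1>k_0$ and $N_1>N_0$ with the following property. Let $\Pi$ be the projection onto $\operatorname{span}\{\psi_k:k_0<k\le k_1\}$, and put
\begin{equation}\label{lev}
\ell_n=\Big\langle\Pi Z_n,\Big(I+\frac1\vartheta\sum_{t=-1}^{n-1}\Pi Z_t\otimes\Pi Z_t\Big)^{-1}\Pi Z_n\Big\rangle.
\end{equation}
Then
\begin{equation}\label{big}
P(\ell_n>\delta^2\text{ for some }N_0<n\le N_1)\ge1-3\beta.
\end{equation}

Take $\delta'\in(\delta,d)$, and choose $M$ so that $\delta'^{-2}+2/(M\beta\vartheta)<\delta^{-2}$. Let $Z'_t$ be the projection of $Z_t$ onto the closed span of $\{\psi_k:k>k_0\}$, and let $W'=W^{Z_0'}_{\delta'}$. Almost surely,
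\[
W^{Z_0}_{\delta'}(Z_0)\le\sum_{k\le k_0,\ \lambda_k>0}\frac{\ip{Z_0}{\psi_k}^2}{\lambda_k}+W'(Z_0').
\]
Hence $\E W'(Z'_0)=\infty$. The independent events $\{W'(Z'_n)>Mn\}$ therefore have a divergent sum of probabilities. Choose $N_1$ so that, with probability at least $1-\beta$, one of them occurs with $N_0<n\le N_1$. On that event, let $n^*$ be the \emph{last} such $n$.

By (\ref{dual}), there is a finite combination $v$ of the $\psi_k$, $k>k_0$, such that
\[
\ip{Z_{n^*}}v=1,\qquad\|v\|<1/\delta',\qquad\ip{Cv}v<1/(Mn^*).
\]
Since (\ref{dual}) is violated strictly, we can pick $v$ from a countable dense set and then rescale it. In this way $v$ is a measurable function of $(n^*,Z_{n^*})$.

The event $\{n^*=n\}$ depends only on $Z_n,\dots,Z_{N_1}$. So, given $n^*=n$ and $v$, the sum $\sum_{t=-1}^{n-1}\ip v{Z_t}^2$ has mean at most $(n+1)/(Mn)\le2/M$. It exceeds $2/(M\beta)$ with probability at most $\beta$. Choose $k_1$ so large that $\Pi v\ne v$ with probability at most $\beta$. Outside the three exceptional events, the Cauchy--Schwarz inequality gives
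\[
1=\ip{\Pi Z_{n^*}}v^2\le\ell_{n^*}\Big(\|v\|^2+\frac1\vartheta\sum_{t=-1}^{n^*-1}\ip v{Z_t}^2\Big)<\frac{\ell_{n^*}}{\delta^2}.
\]
This proves (\ref{big}).

\medskip
\emph{Step 2: the perturbation and a random operator.} For $j\ge1$, put $\eta_j=2^{-j}\eta$ and
\[
(r_j,\delta_j)=\Big(\frac{rj}{j+1},\frac{dj}{j+1}\Big)\ \text{ if }d<\infty,\qquad
(r_j,\delta_j)=\Big(\frac r{j+1},\,j^2\Big)\ \text{ if }d=\infty.
\]
In both cases, $r_j\delta_j\to rd$ and $r_j(1+1/j)\le r$.

We build subspaces $H_1,H_1',H_2,H_2',\dots$, spanned by successive finite blocks of $(\psi_k)$. At stage $j$, let $k_0$ be the last index used, with $k_0=1$ at the start. Apply Step 1 with
\[
N_0=j,\qquad\delta=\delta_j,\qquad\vartheta=\eta_j/r_j^2,\qquad\beta=2^{-j}.
\]
Write $\Pi_j$ for the resulting projection, $H_j$ for its range, and $\ell_{j,n}$ for (\ref{lev}).

Let $H_j'$ be spanned by the next $m_j$ basis vectors, with projection $\Pi_j'$. Let $\Gamma_j:H_j\to H_j'$ have independent $\mathcal N(0,1/m_j)$ entries. By the law of large numbers, $\Gamma_j^*\Gamma_j\to I$ in probability as $m_j\to\infty$. So we can choose $m_j\ge2^{j+1}j^2$ with $P(\|\Gamma_j\|>1+1/j)\le2^{-j-1}$.

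Let $\gamma$ be the Gaussian law with covariance $\sum_j(\eta_j/m_j)\Pi_j'$. Its trace is $\eta$, and it does not depend on the predictor. Let $G_t$ have law $\gamma$, and take all the $Z_t$, $G_t$ and $\Gamma_j$ independent. Define
\[
\rho=\sum_jr_j\Gamma_j\Pi_j.
\]
Almost surely, $\rho$ is bounded, $\rho^2=0$ and $\rho G_t=0$. Given $\rho$, the ARH(1) process with innovations $Z_t+G_t$ is
\[
X_t=Z_t+G_t+\rho Z_{t-1},\qquad\text{and}\qquad\rho X_t=\rho Z_t.
\]
With probability at least $1/2$, $\|\Gamma_j\|\le1+1/j$ for all $j$. On this event $\|\rho\|\le r$, and $\rho$ is compact if $d=\infty$.

\medskip
\emph{Step 3: the conditional law of $\rho X_n$.} Fix $j$ and $n$. Condition on all the $Z_t$, on all the $\Gamma_l$ and $\Pi_l'G_t$ with $l\ne j$, and on
\[
r_j\Gamma_j\Pi_jZ_{t-1}+\Pi_j'G_t,\qquad0\le t\le n.
\]
These variables determine $X_0,\dots,X_n$, and hence $p_n$.

Each row of $\Gamma_j$ is the coefficient vector of a separate Gaussian linear regression, with prior covariance $I/m_j$ and noise variance $\eta_j/m_j$. The rows are therefore conditionally independent and Gaussian, with covariance
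\[
\frac1{m_j}\Big(I+\frac{r_j^2}{\eta_j}\sum_{t=-1}^{n-1}\Pi_jZ_t\otimes\Pi_jZ_t\Big)^{-1}\quad\text{on }H_j.
\]
Thus $\Pi_j'\rho X_n=r_j\Gamma_j\Pi_jZ_n$ is conditionally Gaussian on $H'_j$, with covariance $(r_j^2\ell_{j,n}/m_j)I$.

Among balls of a given radius, a Gaussian distribution gives the largest mass to the one centred at its mean (Anderson \cite{And}). Hence, on $\{\ell_{j,n}>\delta_j^2\}$, the conditional probability of
\[
\|p_n-\rho X_n\|^2\le r_j^2\delta_j^2(1-1/j)
\]
is at most $P(\chi^2_{m_j}\le m_j(1-1/j))\le2j^2/m_j\le2^{-j}$.

Apply this at the first $n>j$ with $\ell_{j,n}>\delta_j^2$. This time is a function of the $Z_t$ alone, and by (\ref{big}) it exists with probability at least $1-3\cdot2^{-j}$. By the Borel--Cantelli lemma, $\Err(p)\ge rd$ a.s.\ under the joint distribution. By Fubini's theorem, the same holds a.s.\ for almost every fixed value of $(\Gamma_j)$. We choose such a value with $\|\Gamma_j\|\le1+1/j$ for all $j$.

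\subsection*{Proof of Theorem \ref{char}}

Sufficiency, with $p^\star$ as the predictor, is Theorem \ref{upper}. For necessity, let $\mu\in\mathcal M$. The process in Theorem \ref{lower} has $X_0=Z_0+G_0+\rho Z_{-1}$, whose law belongs to $\mathcal M$. If $d(\mu)>0$, every predictor fails for one such process. If $d(\mu)=\infty$, it fails for one with compact $\rho$. The two classes in the last assertion are linear by Lemma \ref{basic}.

\subsection*{Proof of Corollary \ref{student}}

The law of $Z$ is regular, as one sees by restricting to $\{\zeta\le L,\ \|G\|\le L\}$ and using independence. By scaling in (\ref{defd}),
\[
W^Z_\delta(Z)=\zeta^2\,W^G_{\delta/\zeta}(G)/\E\zeta^2.
\]
Also, for $s>0$, $\E\zeta^s<\infty$ exactly when $s<\nu$.

\textbf{(i)} In (\ref{gauss}), $k(t)=O(1+t^{-2/(a-1)})$. Hence, for $1<s\le2$,
\[
\E\,W_\delta^Z(Z)^s\le\text{const}\cdot\big(1+\E\zeta^{2as/(a-1)}\big),
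\]
which is finite for $s$ close to 1. By (\ref{sub}) and (\ref{gauss}), $W^{\varepsilon_0}_{2\delta}(\varepsilon_0)\in L^s$ for every $\delta>0$. H\"older's inequality and Lemma \ref{basic} show that $X_0$ is regular with $d(X_0)=0$. Now apply Theorem \ref{upper}.

\textbf{(ii)} Write $G=\sum_j\sqrt{\lambda_j}\,\xi_j\phi_j$. For small $t$, choose $k\asymp t^{-2/(a-1)}$ with $k\ge16$ and $k\lambda_{2k}\ge8t^2$. Take $v=\sum_{k<j\le2k}\lambda_j^{-1/2}\xi_j\phi_j$ in (\ref{dual}). This gives
\[
W_t^G(G)^{1/2}\ge\Big(\sum_{k<j\le2k}\xi_j^2\Big)^{1/2}-t\lambda_{2k}^{-1/2}.
\]
The sum is at least $k/2$ with probability at least $1/2$, so $\E W^G_t(G)\ge k/16$. Since $\E\zeta^{2a/(a-1)}=\infty$, we obtain $\E W^Z_\delta(Z)=\infty$ for every $\delta$. Thus $d(Z)=\infty$, and Theorem \ref{lower} applies.

\subsection*{Proof of Proposition \ref{tails}}

Let $(\psi_j)_{j\ge0}$ be orthonormal, and put $b_j=j2^j$. Let $\varepsilon_0$ take each of the values $\pm b_j\psi_j$, $j\ge1$, with probability $2^{-j-2}F(2b_j)$, and let it vanish otherwise. For independent fair signs $\sigma_j$, independent of the innovations, put
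\[
\rho=\Big(\sum_{j\ge1}\sigma_j2^{-j}\psi_j\Big)\otimes\psi_0.
\]
Then $\|\rho\|<1$, $\rho^2=0$ and $X_t=\varepsilon_t+\rho\varepsilon_{t-1}$. For any values of the signs, $P(\|X_0\|>t)\le2P(\|\varepsilon_0\|>t/2)\le F(t)$.

Condition on the innovations. Let $n_j$ be the first $t\ge-1$ with $\varepsilon_t=\pm b_j\psi_j$. These times are a.s.\ finite and distinct. When $n_j\ge0$, the prediction $p_{n_j}$ depends only on the signs $\sigma_l$ with $n_l<n_j$, whereas $\rho X_{n_j}=\pm j\sigma_j\psi_0$. Given those earlier signs, the error at time $n_j$ is therefore at least $j$ with probability at least $1/2$.

List the $n_j$ in increasing order and apply the conditional Borel--Cantelli lemma. It gives $\Err(p)=\infty$ a.s. Fubini's theorem then provides a fixed sequence of signs with this property.

\begin{thebibliography}{99}

\bibitem{And} T.~W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955) 170--176.

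\bibitem{BM} F. Bach, E. Moulines, Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$, Adv. Neural Inf. Process. Syst. 26 (2013).

\bibitem{Bosq} D. Bosq, Linear Processes in Function Spaces, Springer, New York, 2000.

\bibitem{CP} A. Caponera, V.~M. Panaretos, On the rate of convergence for the autocorrelation operator in functional autoregression, Statist. Probab. Lett. (2022); arXiv:2202.09287.

\bibitem{DJM} Y. Deshpande, A. Javanmard, M. Mehrabi, Online debiasing for adaptively collected high-dimensional data with applications to time series analysis, arXiv:1911.01040.

\bibitem{DMST} Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy, Accurate inference for adaptive linear models, arXiv:1712.06695.

\bibitem{Gold} E.~M. Gold, Language identification in the limit, Information and Control 10 (1967) 447--474.

\bibitem{GMY} L. Gy\"orfi, G. Morvai, S. Yakowitz, Limits to consistent on-line forecasting for ergodic time series, IEEE Trans. Inform. Theory 44 (1998) 886--892.

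\bibitem{HKid} S. H\"ormann, \L. Kidzi\'nski, A note on estimation in Hilbertian linear models, Scand. J. Stat. 42 (2015) 43--62.

\bibitem{HK} L. Horv\'ath, P. Kokoszka, Inference for Functional Data with Applications, Springer, New York, 2012.

\bibitem{HE} T. Hsing, R. Eubank, Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators, Wiley, 2015.

\bibitem{Mas} A. Mas, Weak convergence in the functional autoregressive model, J. Multivariate Anal. 98 (2007) 1231--1261.

\bibitem{MR} A. Mas, A. Roche, Minimax prediction in the functional autoregressive model, arXiv:2607.04823 (2026).

\bibitem{Minsker} S. Minsker, Geometric median and robust estimation in Banach spaces, Bernoulli 21 (2015) 2308--2335.

\bibitem{MMS} M. Mollenhauer, N. M\"ucke, T.~J. Sullivan, Learning linear operators: infinite-dimensional regression as a well-behaved non-compact inverse problem, arXiv:2211.08875.

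\bibitem{NY} A.~S. Nemirovsky, D.~B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

\bibitem{RS} J.~O. Ramsay, B.~W. Silverman, Functional Data Analysis, 2nd ed., Springer, New York, 2005.

\bibitem{RA} M.~D. Ruiz-Medina, J. \'Alvarez-Li\'ebana, A note on strong-consistency of componentwise ARH(1) predictors, arXiv:1808.04872 (2018).

\bibitem{RAB} M.~D. Ruiz-Medina, J. \'Alvarez-Li\'ebana, Strongly consistent autoregressive predictors in abstract Banach spaces, J. Multivariate Anal. 170 (2019) 186--201.

\bibitem{VZ} A.~W. van der Vaart, J.~H. van Zanten, Rates of contraction of posterior distributions based on Gaussian process priors, Ann. Statist. 36 (2008) 1435--1463.

\bibitem{WS} C. Wu, N. Santhanam, Prediction with eventual almost sure guarantees, arXiv:2001.03710.

\end{thebibliography}
\end{document}
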